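# Optimal Additive Complexity of Fixed-Budget Thresholding Bandits under General Sampling Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thresholding bandit is a basic model of adaptive experimentation. A budget of $T$ samples is spread over $K$ arms to decide which arms have means above a threshold. Error bounds for this problem typically have the form $\exp\{-T/\sum_i h(P_i)\}$, where $h(P)$ is the price of an arm with distribution $P$. Static allocation theory suggests that $1/h$ should be a Kullback–Leibler divergence from the threshold to the arm, while fixed-confidence theory suggests the divergence in the opposite direction. In this paper, we determine which prices an adaptive procedure can guarantee. For one-parameter exponential families with unimodal variance, and for normal distributions with unknown variances, a price can be guaranteed if and only if it is at least the larger of the two candidates. As the number of arms grows, the fixed-confidence price alone is necessary and sufficient. The latter result also holds for every regular one-parameter exponential family and for the nonparametric class of all distributions on $[0,1]$. One myopic rule, which needs neither tuning nor knowledge of the budget, achieves all these guarantees.

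## 1 Introduction

Many experiments screen a collection of alternatives against a standard. Examples include finding the treatments whose response rates exceed that of a control, the crowd workers who are accurate enough to hire, and the simulated systems that meet a service requirement. Observations are costly, and they are often counts, binary outcomes or measurements with unknown noise levels.

The thresholding bandit [14], called feasibility determination in simulation [18], is the standard model of this task. There are $K$ arms with unknown distributions $P_1,\dots,P_K$. A procedure allocates $T$ samples sequentially and then reports which means exceed a threshold $\theta$. Its quality is measured by the exponential rate at which the probability of false classification (PFC) decays in $T$. Since every arm must be classified, guaranteed rates are usually written as $1/\sum_i h(P_i)$. We call $h$ a price function.

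Theory offers two candidates for $h$. The first comes from static allocation [9, 18]. An oracle that knows the distributions and fixes its sample sizes in advance pays $1/R(P)$, where $R(P)$ is the smallest divergence $\mathrm{KL}(P',P)$ over distributions $P'$ with mean $\theta$. Divergences in this direction are the usual ones in fixed-budget analysis [2, 7, 12]. The second candidate comes from the fixed-confidence lower bound [8]. It is $1/F(P)$, where $F(P)$ is the smallest value of $\mathrm{KL}(P,P')$. The two agree for normal arms with known variance. In general either can be larger, by an unbounded factor.

Existing adaptive procedures reach neither candidate provably. For $s^2$-sub-Gaussian arms at distance $\Delta$ from the threshold, the APT algorithm of Locatelli et al. [14] has price $64s^2/\Delta^2$, which Ouhamma et al. [16] reduced to $8s^2/\Delta^2$. Variance-dependent bounds are known up to constant or logarithmic factors in the exponent [15, 20]. Locatelli et al. pointed out that exponential models admit lower bounds in terms of divergences, but gave no matching procedure. Convergence of the sampling proportions to those of the oracle does not settle the matter, because it does not control the error exponent [19]. Two questions therefore remain. Which divergence governs the problem? Can one procedure pay the corresponding price on all instances, with no loss in the constant?

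In this research, we answer both questions. For the classical one-parameter families, and for normal arms with unknown variances, there is a smallest price that can be guaranteed for all $K$, namely
$$h^*(P)=\max\{1/F(P),\,1/R(P)\}.$$
For large $K$ the smallest price is $1/F(P)$, and this remains true for arbitrary bounded distributions. Thus, with many arms, the fixed-budget problem is governed by the fixed-confidence divergence. We also show that the formula for $h^*$ fails in some exponential families whose variance is not unimodal.

Two streams of literature on best-arm identification are related. The first asks whether a prescribed exponent can be achieved on all instances [17]. Komiyama et al. [13] studied this question for an arbitrary complexity function through a variational problem. Degenne [7] and Goldberger [10] showed that the static oracle cannot in general be matched. Our lower bounds use the change-of-measure method of this stream [3, 7, 12, 13]. The second stream converts fixed-confidence algorithms into fixed-budget ones, at a logarithmic loss [1]. For thresholding, our results identify cases in which the two rates agree exactly.

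Section 2 states the model and the procedure. Section 3 gives the main results, Section 4 evaluates them on examples, and Section 5 concludes. Proofs are in the appendix.

## 2 Preliminaries

This section defines the optimality criteria and then describes the procedure.

### 2.1 Optimality Criteria

Arm $i$ produces i.i.d. samples $X_{i,1},X_{i,2},\dots$ from a distribution $P_i$ with mean $\mu_i\ne\theta$, independently of the other arms. The distributions belong to a known model $\mathcal P$ of one of three types.

- **(M1)** A nondegenerate one-parameter exponential family with densities $e^{\eta x-\Lambda(\eta)}$ and an open natural parameter interval. The threshold $\theta$ is the mean of some member.
- **(M2)** All normal distributions, with unknown mean and unknown positive variance.
- **(M3)** All distributions on $[0,1]$, with $\theta\in(0,1)$.

A family in (M1) has *unimodal variance* if every set $\{\eta:\Lambda''(\eta)>c\}$ is an interval. This includes the Bernoulli, binomial, Poisson, geometric, negative binomial, exponential, fixed-shape gamma and fixed-variance normal families.

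Let $\mathcal P_0$ be the set of members of $\mathcal P$ with mean $\theta$. The forward and reverse divergences are
$$F(P)=\inf_{P'\in\mathcal P_0}\mathrm{KL}(P,P'),\qquad R(P)=\inf_{P'\in\mathcal P_0}\mathrm{KL}(P',P).$$
For a distribution with mean $\mu$ and variance $\sigma^2$, write $\Delta=|\mu-\theta|$.

In (M1), let $d(x,y)$ be the divergence between the members with means $x$ and $y$, extended by continuity in $x$ to the closure of the interval of means. Then $F=d(\mu,\theta)$ and $R=d(\theta,\mu)$. In (M2), $F=\frac12\log(1+\Delta^2/\sigma^2)$ and $R=\Delta^2/(2\sigma^2)$. In (M3), the duality theorem of Honda and Takemura [11] gives
$$F(P)=\max_{-1/(1-\theta)\le\lambda\le1/\theta}\ \mathbb E_P\log\big(1+\lambda(X-\theta)\big).\tag{1}$$
In all three models, $0<F(P)<\infty$ when $\mu\neq\theta$.

A procedure may be randomized and may depend on $K$ and $T$. Let $\mathrm{PFC}_T$ be the probability that it misclassifies at least one arm of the instance $\mathbf P=(P_1,\dots,P_K)$. Its exponent is
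$$\Gamma(\mathbf P)=\liminf_{T\to\infty}-\frac1T\log\mathrm{PFC}_T .$$

A function $h:\mathcal P\setminus\mathcal P_0\to(0,\infty)$ is **attainable** if, for each $K\ge1$, some procedure satisfies
$$\Gamma(\mathbf P)\sum_{i=1}^K h(P_i)\ge1\quad\text{for every instance }\mathbf P.\tag{2}$$
It is **attainable for many arms** if there are procedures, one for each $K$, such that for every finite set $\mathcal S\subset\mathcal P\setminus\mathcal P_0$,
$$\liminf_{K\to\infty}\ \min_{\mathbf P\in\mathcal S^K}\ \Gamma(\mathbf P)\sum_{i=1}^K h(P_i)\ge1.\tag{3}$$
Condition (2) implies (3). We seek the pointwise smallest $h$ under each criterion. These criteria compare guarantees that hold across instances. They do not ask one procedure to outperform every other on each individual instance.

### 2.2 Algorithm Description

For the first $n$ samples of arm $i$, let $\hat\mu_{i,n}$ be the sample mean, $\hat\sigma^2_{i,n}$ the sample variance with divisor $n$, and $\hat P_{i,n}$ the empirical distribution. The evidence that $\mu_i$ differs from $\theta$ is
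$$Z_i(n)=\begin{cases}n\,d(\hat\mu_{i,n},\theta)&\text{in (M1)},\\[2pt] \frac{n-1}{2}\log\big(1+(\hat\mu_{i,n}-\theta)^2/\hat\sigma_{i,n}^2\big)&\text{in (M2), with }Z_i(1)=0,\\[2pt] n\,F(\hat P_{i,n})&\text{in (M3)}.\end{cases}$$
Let $N_i(t)$ be the number of samples given to arm $i$ among the first $t$.

Myopic procedures choose each sample to improve a tractable approximation of the objective, such as a Bonferroni bound [4]. Here the natural approximation is $\sum_i e^{-Z_i}$, and reducing its largest term means sampling the arm with the least evidence. For normal arms with a common known variance, this is APT [14, 16]. Our weighted myopic allocation (WMA) Procedure divides the evidence of each arm by the number of samples given to the *other* arms.

> **WMA Procedure**
>
> 1. Collect one sample from each arm and set $t\leftarrow K$.
> 2. **WHILE** $t<T$ **DO**
> 3. Choose $I\in\arg\min_i\ Z_i(N_i(t))\big/\big(t-N_i(t)\big)$.
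> 4. Collect one sample from arm $I$ and set $t\leftarrow t+1$.
> 5. **END WHILE**
> 6. Report the arms whose sample means exceed $\theta$.

When $K=1$, all samples go to the only arm. The budget is used only to stop.

**Remark 2.1.** The weight can be motivated as follows. Define $D(P)$ by
$$\sqrt{D(P)}=\inf_{Q\in\mathcal P}\Big\{\sqrt{F(Q)}+\sqrt{\mathrm{KL}(Q,P)}\Big\}.\tag{4}$$
Taking $Q=P$ or $Q\in\mathcal P_0$ shows that $D\le\min\{F,R\}$. By the Cauchy–Schwarz inequality, for $\alpha\in(0,1)$,
$$\frac{\alpha}{1-\alpha}F(Q)\ \ge\ \alpha D(P)-\mathrm{KL}(Q,P).$$
The left side is essentially the index of an arm that has received a share $\alpha$ of the samples and whose data look like $Q$. The index can thus fall below $\alpha D(P)$ only if the arm pays the shortfall as a large-deviation cost. $\square$

## 3 Analysis of the Myopic Allocation Procedure

In this section, we bound the PFC of the WMA Procedure, prove a converse for all procedures, and identify when the two coincide.

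Call a pair $(A,\kappa)$ with $A>0$ and $\kappa\ge1$ *admissible* for $P$ if
$$\sqrt A\le\sqrt{F(Q)}+\kappa\sqrt{\mathrm{KL}(Q,P)}\quad\text{for all }Q\in\mathcal P.\tag{5}$$
We will use both $(D(P),1)$ and pairs with $A$ close to $F(P)$. Say that an arm is *wrong at $n$* if $(\hat\mu_n-\theta)(\mu-\theta)\le0$.

Two lemmas are needed for Theorem 3.1. The first concerns a single arm, whose subscript we omit. It is proved in Appendix A.1.

**Lemma 3.1.** *Let the samples be drawn from $P\in\mathcal P\setminus\mathcal P_0$.*

*(a) For $1\le m\le n$ and $z\in\mathbb R$,*
$$\mathbb P\big(Z(m)\ge z,\ \text{the arm is wrong at }n\big)\le(m+1)e^{-z-nR(P)}.$$

*(b) If $(A,\kappa)$ is admissible for $P$, then for $n\ge1$ and $u>0$,*
$$\mathbb P\Big(\sqrt{Z(n)}\le\sqrt{(n-1)A}-\kappa u\Big)\le2(1+u^2)e^{-u^2}.$$

Part (a) says that the costs of showing evidence and of ending on the wrong side add up, whichever side the evidence favored. The second lemma holds on every sample path. It is proved in Appendix A.2.

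**Lemma 3.2.** *Run the WMA Procedure with $T\ge K\ge2$ and fix an arm $k$. Let $n=N_k(T)$, $r=T-n$ and $Z^*=\max_{m\le n}Z_k(m)$. Let $\mathcal J=\{j\ne k:N_j(T)\ge3\}$ and $n_j=N_j(T)-2$. There are numbers $q_j\in(0,1]$, $j\in\mathcal J$, such that*
$$q_j\Big(\sqrt{Z_j(n_j+1)}+y\Big)\le\sqrt{Z^*+y^2r/n_j}\quad\text{for all }y\ge0,\tag{6}$$
$$\sqrt n+\frac1{\sqrt r}\sum_{j\in\mathcal J}n_jq_j\ \ge\ \sqrt T-\frac{2K}{\sqrt T}.\tag{7}$$

Together they give a finite-budget bound.

**Theorem 3.1.** *In any of (M1)–(M3), let $K\ge2$ and let $(A_i,\kappa_i)$ be admissible for $P_i$. Put $\bar\kappa=\max_i\kappa_i$, $\rho=\max_i(\kappa_i-1)/\sqrt{A_i}$ and*
$$H=\max_k\Bigg\{\frac1{R(P_k)}+\bigg(\Big(\sum_{j\ne k}\frac1{A_j}\Big)^{1/2}+\rho\bigg)^2\Bigg\}.$$
*For every $T\ge4K$, the WMA Procedure satisfies*
$$\mathrm{PFC}_T\le\exp\Bigg\{1-\bigg(\sqrt{\frac{T-4K}{H}}-5\bar\kappa\sqrt{\log T}\bigg)_+^2\Bigg\}.\tag{8}$$
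*In particular, $\Gamma(\mathbf P)\ge1/H$.*

The procedure does not use the pairs $(A_i,\kappa_i)$, so (8) holds for all choices at once. With the pairs $(D(P_i),1)$, we have $\bar\kappa=1$ and $H\le\sum_i1/D(P_i)$.

The proof is in Appendix A.3, and we sketch it here. Suppose arm $k$ is misclassified. By Lemma 3.1(a), this costs $Z^*+nR(P_k)$ in the exponent. If $Z^*$ is small, every other arm had little evidence when it was last sampled. By Lemma 3.1(b), such an arm either received few samples or paid a deviation cost of its own. Lemma 3.2 shows that the budget cannot be used up unless the total cost is about $T/H$ or more. Independence of the arms turns this total into a probability bound.

The next result applies to all procedures.

**Theorem 3.2.** *Consider any of (M1)–(M3).*

*(a) If $h$ is attainable for many arms, then $h\ge1/F$.*

*(b) If $h$ is attainable, then also $h(P)\ge1/R(P)$ for every $P$ that has mass on both sides of $\theta$. This covers every $P$ in (M1) and (M2).*

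The proof is in Appendix A.4. For (a), among $K$ identical arms, some arm receives at most a share $1/K$ of the budget. Moving it across the threshold barely changes $\sum_ih(P_i)$ in relative terms, and the move goes unnoticed at a cost given by the forward divergence. For (b), an arm that receives the whole budget can still imitate a distribution on the other side, at a cost given by the reverse divergence.

We now state the main result.

**Theorem 3.3.**

*(a) In each of (M1)–(M3), $h$ is attainable for many arms if and only if $h\ge1/F$.*

*(b) In (M1) with unimodal variance, $h$ is attainable if and only if, for all $P$,*
$$h(P)\ge\frac1{\min\{d(\mu,\theta),\,d(\theta,\mu)\}}.$$

*(c) In (M2), $h$ is attainable if and only if, for all $P$,*
$$h(P)\ge\frac2{\log(1+\Delta^2/\sigma^2)}.$$

*(d) In (M3), the function $2\sigma^2/\Delta^2+4/\Delta$ is attainable, and every attainable function is at least $2\sigma^2/\Delta^2-2/\Delta$.*

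*The WMA Procedure achieves all the attainability statements.*

The proof is in Appendix A.5. For (a), the terms $\rho$ and $1/R(P_k)$ in Theorem 3.1 stay bounded as $K$ grows. For (b) and (c), we prove $D=\min\{F,R\}$, which is a triangle inequality for the square root of the divergence. It follows by showing that a normalized Rényi divergence of intermediate order is never below both of its extreme values. For (d), we bound $D$ and $F$ by moments.

The condition in (b) cannot simply be removed. The following result is proved in Appendix A.6.

**Theorem 3.4.** *There are a family in (M1) and a threshold for which no procedure satisfies (2) with $K=2$ and $h=\max\{1/F,1/R\}$.*

## 4 Numerical Examples

Table 1 evaluates the prices for several arms. The entries come from the formulas above and are not simulation results. The last column is the guarantee $8s^2/\Delta^2$ of [16] with $s^2=1/4$, shown for the Bernoulli arms.

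**Table 1.** Price of one arm (smaller is better).

| Model | Arm | $1/R$ | $1/F$ | Optimal price | Price in [16] |
|---|---|---|---|---|---|
| Bernoulli, $\theta=0.05$ | $\mu=0.10$ | 59.9 | 48.4 | 59.9 | 800 |
| Bernoulli, $\theta=0.05$ | $\mu=0.01$ | 24.2 | 40.4 | 40.4 | 1250 |
| Poisson, $\theta=1$ | $\mu=2$ | 3.26 | 2.59 | 3.26 | – |
| Poisson, $\theta=1$ | $\mu=0.2$ | 1.24 | 2.09 | 2.09 | – |
| Normal, unknown variance | $\Delta/\sigma=1$ | 2.00 | 2.89 | 2.89 | – |
| Normal, unknown variance | $\Delta/\sigma=3$ | 0.22 | 0.87 | 0.87 | – |

The table illustrates three general patterns.

- Both divergences can be needed within one model. In (M1), if $V(x)$ is the variance at mean $x$, then $F-R=\int_\theta^\mu(\mu+\theta-2x)V(x)^{-1}\,dx$. The optimal price is therefore $1/R$ when the variance increases from $\theta$ to $\mu$, and $1/F$ when it decreases.
- For normal arms with unknown variances, and for Bernoulli arms with $\theta=1/2$, we always have $F\le R$. The WMA Procedure then achieves the fixed-confidence rate $1/\sum_iF(P_i)^{-1}$ for every $K$.
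- The static oracle can be too optimistic or too pessimistic. Where $F<R$, its price cannot be guaranteed. Where $F>R$, the WMA Procedure pays less than the oracle when there are many arms.

## 5 Conclusions and Discussion

We have determined the smallest additive complexity of fixed-budget thresholding for the classical one-parameter families and for normal distributions with unknown variances. Each arm is charged the larger of its static-oracle price and its fixed-confidence price. The first is forced by instances in which one arm takes the whole budget, and the second by instances in which many arms share it. In the many-arm limit only the second remains, even for arbitrary bounded distributions. A myopic rule achieves these prices without knowing the budget.

Two cases are not fully settled under criterion (2). For bounded distributions, our bounds share the term $2\sigma^2/\Delta^2$ but differ by $6/\Delta$. For exponential families without unimodal variance, $1/D$ is attainable and $\max\{1/F,1/R\}$ need not be. We do not know whether a smallest attainable price exists in these cases.

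## A.1 Proof of Lemma 3.1

We use the two-sided Chernoff bound for a family in (M1) with true mean $\mu$:
$$\mathbb P\big(n\,d(\hat\mu_n,\mu)\ge z\big)\le2e^{-z}.\tag{A.1}$$

**Stage 1:** Prove that, under any $P^0\in\mathcal P_0$,
$$\mathbb P_{P^0}(Z(m)\ge z)\le(m+1)e^{-z}.\tag{A.2}$$
We may assume $z>0$. In (M1), this follows from (A.1).

In (M2), the case $m=1$ is trivial. For $m\ge2$, put $c=(m-1)/2$. Then
$$e^{-Z(m)/c}=\frac{\sum_{l\le m}(X_l-\hat\mu_m)^2}{\sum_{l\le m}(X_l-\theta)^2}\sim\mathrm{Beta}(c,1/2).$$
This law has an increasing likelihood ratio with respect to $\mathrm{Beta}(c,1)$, so its distribution function at $x$ is at most $x^c$. Hence the probability in (A.2) is at most $e^{-z}$.

In (M3), we use the universal portfolio bound [5]. By (1), $e^{Z(m)}=\max_{b\in[0,1]}\pi(b)$, where
$$\pi(b)=\prod_{l\le m}\Big(b\,\frac{X_l}{\theta}+(1-b)\frac{1-X_l}{1-\theta}\Big).$$
The function $\pi$ is a nonnegative combination of the polynomials $b^l(1-b)^{m-l}$. Each is at most $\binom ml^{-1}$, which is $m+1$ times its integral over $[0,1]$. Thus $e^{Z(m)}\le(m+1)\int_0^1\pi(b)\,db$. Since $\mathbb E_{P^0}\pi(b)=1$, Markov's inequality gives (A.2).

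**Stage 2:** Prove (a). By symmetry, assume $\mu>\theta$.

Suppose first that $P$ has mass below $\theta$, which always holds in (M1) and (M2). There is $s>0$ such that the tilted law
$$dP^0/dP=e^{-s(x-\theta)}/M,\qquad M=\mathbb E_Pe^{-s(X-\theta)},$$
belongs to $\mathcal P_0$. Then $-\log M=\mathrm{KL}(P^0,P)\ge R(P)$. On $\{\hat\mu_n\le\theta\}$, the likelihood ratio of $P$ to $P^0$ for $n$ samples is
$$M^ne^{sn(\hat\mu_n-\theta)}\le e^{-nR(P)}.$$
Changing measure and applying (A.2) proves (a).

If $P$ has no mass below $\theta$, the arm is wrong at $n$ only when all $n$ samples equal $\theta$, and then $Z(m)=0$. This event has probability $P(\{\theta\})^n=e^{-n\mathrm{KL}(\delta_\theta,P)}\le e^{-nR(P)}$, so (a) holds again.

**Stage 3:** Prove (b). Let $\mathcal E$ be the event in (b).

In (M1), inequality (5) extends by continuity to all possible sample means. It gives $\sqrt{nA}\le\sqrt{Z(n)}+\kappa\sqrt{n\,d(\hat\mu_n,\mu)}$. So $\mathcal E$ implies $n\,d(\hat\mu_n,\mu)\ge u^2$, and (A.1) applies.

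In (M2), $\mathcal E$ is empty for $n=1$. For $n\ge2$, put $\nu=n-1$ and rescale so that $\theta=0$ and $P=\mathcal N(\delta,1)$. Then
$$Z(n)=\frac\nu2\log\Big(1+\frac{(G+\delta\sqrt n)^2}{\nu W}\Big),$$
where $G\sim\mathcal N(0,1)$ and $\nu W\sim\chi^2_\nu$ are independent. Replacing $\delta\sqrt n$ by $\delta\sqrt\nu$ makes this variable stochastically smaller. The new variable equals $\nu F(Q)$ for $Q=\mathcal N(\delta+G/\sqrt\nu,W)$. By (5), $\mathbb P(\mathcal E)\le\mathbb P(\nu\,\mathrm{KL}(Q,P)\ge u^2)$, where
$$\nu\,\mathrm{KL}(Q,P)=\frac{G^2}2+\frac\nu2(W-1-\log W).$$
The two terms are independent. Their tails at $x$ are at most $e^{-x}$ and $2e^{-x}$, the latter by (A.1) for the gamma family. Their sum is therefore stochastically dominated by $\log2$ plus a $\mathrm{Gamma}(2,1)$ variable. Its tail at $x\ge0$ is at most $2(1+x)e^{-x}$, as required.

In (M3), we use the conditioning argument of Csiszár [6]. Assume $\mathbb P(\mathcal E)>0$, and let $Q=\mathbb E[\hat P_n\mid\mathcal E]$. By exchangeability, $Q$ is the conditional law of each of $X_1,\dots,X_n$. On $\mathcal E$ we have $\sqrt{F(\hat P_n)}\le\sqrt A-\kappa u/\sqrt n$. By (1), $F$ is a supremum of linear functionals, so $\sqrt{F(Q)}$ satisfies the same bound. Now (5) gives $n\,\mathrm{KL}(Q,P)\ge u^2$. Superadditivity of the divergence with respect to a product measure yields
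$$-\log\mathbb P(\mathcal E)=\mathrm{KL}\big(P^{\otimes n}(\cdot\mid\mathcal E),P^{\otimes n}\big)\ge n\,\mathrm{KL}(Q,P)\ge u^2.\qquad\square$$

## A.2 Proof of Lemma 3.2

As in the analysis of APT [14], we compare indices at the last time an arm is sampled. For $j\in\mathcal J$, let $t_j\ge K$ be the total number of samples collected before the last sample of arm $j$. Put
$$s_j=t_j-N_k(t_j),\qquad q_j=\sqrt{s_j/t_j}.$$
Then $N_j(t_j)=n_j+1$, $1\le s_j\le r$ and $t_j\le s_j+n$.

**Stage 1:** Prove (6). At time $t_j$, the index of arm $j$ was no larger than that of arm $k$. Hence
$$Z_j(n_j+1)\le Z^*\,\frac{t_j-n_j-1}{s_j}\le Z^*\,\frac{t_j-n_j}{s_j}.$$
By the Cauchy–Schwarz inequality,
$$\sqrt{Z_j(n_j+1)}+y\le\Big(Z^*+\frac{y^2s_j}{n_j}\Big)^{1/2}\Big(\frac{t_j-n_j}{s_j}+\frac{n_j}{s_j}\Big)^{1/2}.$$
The last factor is $1/q_j$. Since $s_j\le r$, (6) follows.

**Stage 2:** Prove (7). The function $\varphi(s)=\sqrt{s/(s+n)}$ is increasing, and $q_j\ge\varphi(s_j)$. By time $t_j$, every arm $l\in\mathcal J$ with $t_l<t_j$ has received all of its samples. Therefore
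$$s_j\ge\sum_{l\in\mathcal J:\,t_l\le t_j}n_l.$$
Also, $c=\sum_{j\in\mathcal J}n_j$ lies in $[r-2K,r]$. Ordering $\mathcal J$ by $t_j$ and comparing with an upper Riemann sum gives
$$\sum_{j\in\mathcal J}n_jq_j\ge\int_0^c\varphi(s)\,ds\ge\int_0^r\varphi(s)\,ds-2K\sqrt{r/T}.$$
Since $r+n=T$ and $\operatorname{arsinh}x\le x$ for $x\ge0$,
$$\int_0^r\varphi(s)\,ds=\sqrt{rT}-n\operatorname{arsinh}\sqrt{r/n}\ \ge\ \sqrt r\,\big(\sqrt T-\sqrt n\big).$$
Dividing by $\sqrt r$ proves (7). $\square$

## A.3 Proof of Theorem 3.1

Write $R_i=R(P_i)$. Taking $Q\in\mathcal P_0$ in (5) shows that $R_i>0$. An arm with $R_i=\infty$ is almost surely never wrong, by Lemma 3.1(a).

**Stage 1:** Control the deviations of each arm. Let $U_i$ be the smallest $u\ge0$ such that, for all $1\le m\le n\le T$,
$$\sqrt{(n-1)A_i}\le\sqrt{Z_i(n)}+\kappa_iu,\tag{A.3}$$
$$Z_i(m)+nR_i\le u^2\quad\text{if arm }i\text{ is wrong at }n.\tag{A.4}$$
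The variable $U_i$ is a function of $X_{i,1},\dots,X_{i,T}$, whether or not the procedure observes all of them. Hence $U_1,\dots,U_K$ are independent. Lemma 3.1, a union bound and $1+u^2\le e^u$ give, for $u>0$,
$$\mathbb P(U_i>u)\le2T(1+u^2)e^{-u^2}+2T^3e^{-u^2}\le6T^3e^{-(u-1/2)^2}.$$

Put $b=2\sqrt{\log T}$, $a=b+1/2$ and $Y_i=(U_i-a)_+$. Then
$$\mathbb Ee^{Y_i^2}=1+\int_0^\infty2ve^{v^2}\,\mathbb P(U_i>a+v)\,dv\le1+\frac{3T^3e^{-b^2}}{b^2}\le1+\frac1K.$$
By independence and Markov's inequality, the Euclidean norm of $Y=(Y_1,\dots,Y_K)$ satisfies
$$\mathbb P(\|Y\|\ge x)\le e^{1-x^2},\qquad x\ge0.\tag{A.5}$$

**Stage 2:** Prove that an error forces $\|Y\|$ to be large. Suppose arm $k$ is misclassified, and use the notation of Lemma 3.2. Put
$$B=\Big(\sum_{j\ne k}\frac1{A_j}\Big)^{1/2},\qquad S=\sum_{j\ne k}Y_j^2.$$
For $j\in\mathcal J$, (A.3) at sample size $n_j+1$ gives
$$\sqrt{n_jA_j}\le\Big(\sqrt{Z_j(n_j+1)}+Y_j\Big)+(\kappa_j-1)Y_j+\bar\kappa a.$$
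Multiply by $q_j\sqrt{n_j/(rA_j)}$. Using (6) for the bracket and $q_j\le1$ for the other terms,
$$\frac{n_jq_j}{\sqrt r}\le\frac1{\sqrt{A_j}}\Big(\frac{n_j}rZ^*+Y_j^2\Big)^{1/2}+\rho Y_j\sqrt{\frac{n_j}r}+\frac{\bar\kappa a}{\sqrt{A_j}}\sqrt{\frac{n_j}r}.$$
Sum over $\mathcal J$ and apply the Cauchy–Schwarz inequality to each of the three sums. Since $\sum_jn_j\le r$ and $B\le\sqrt H$,
$$\frac1{\sqrt r}\sum_{j\in\mathcal J}n_jq_j\le(B+\rho)\sqrt{Z^*+S}+\bar\kappa a\sqrt H.$$
The right side of (7) is at least $\sqrt{T-4K}$. Writing $\sqrt n=R_k^{-1/2}\sqrt{nR_k}$ and using $1/R_k+(B+\rho)^2\le H$, another application of the Cauchy–Schwarz inequality gives
$$\sqrt{T-4K}\le\sqrt H\Big(\sqrt{nR_k+Z^*+S}+\bar\kappa a\Big).$$
Arm $k$ is wrong at $n$, so (A.4) gives $nR_k+Z^*\le(a+Y_k)^2$. By the triangle inequality, $\sqrt{(a+Y_k)^2+S}\le a+\|Y\|$. Therefore
$$\|Y\|\ge\sqrt{(T-4K)/H}-2\bar\kappa a.$$
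This conclusion does not depend on $k$. As $T\ge8$, we have $2a\le5\sqrt{\log T}$, and (8) follows from (A.5). $\square$

## A.4 Proof of Theorem 3.2

**Stage 1:** Recall the change-of-measure bound [7, 12, 13]. Suppose that $\mathrm{PFC}_T\to0$ on an instance $\mathbf Q$. Choose a subsequence of budgets along which $\mathbb E_{\mathbf Q}N_i(T)/T\to w_i$ for all $i$.

Let $\mathbf P$ have a different correct classification, with every $\mathrm{KL}(Q_i,P_i)$ finite. Let $\mathcal E_T$ be the event that the output is correct for $\mathbf Q$. The chain rule and the data-processing inequality give
$$\sum_i\mathbb E_{\mathbf Q}[N_i(T)]\,\mathrm{KL}(Q_i,P_i)\ge\mathbb P_{\mathbf Q}(\mathcal E_T)\log\frac1{\mathbb P_{\mathbf P}(\mathcal E_T)}-\log2.$$
Under $\mathbf P$, the event $\mathcal E_T$ is an error. Dividing by $T$ and passing to the limit,
$$\Gamma(\mathbf P)\le\sum_iw_i\,\mathrm{KL}(Q_i,P_i).\tag{A.6}$$

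**Stage 2:** Prove (a). Fix $P$, and let $P'$ have its mean strictly on the other side of $\theta$, with $\mathrm{KL}(P,P')<\infty$. Apply (3) with $\mathcal S=\{P,P'\}$. For large $K$, the exponent on $\mathbf Q=(P,\dots,P)$ is positive, so Stage 1 applies.

Some arm has $w_k\le1/K$. Replace its distribution by $P'$. By (A.6), the new instance has exponent at most $\mathrm{KL}(P,P')/K$. Hence
$$1\le\lim_{K\to\infty}\frac{\mathrm{KL}(P,P')}K\big((K-1)h(P)+h(P')\big)=\mathrm{KL}(P,P')\,h(P).$$
The infimum of $\mathrm{KL}(P,P')$ over such $P'$ is at most $F(P)$. In (M1) and (M2), this follows from continuity. In (M3), mix any member of $\mathcal P_0$ with a mass $\varepsilon$ at $0$ or $1$, which increases the divergence by at most $-\log(1-\varepsilon)$. Thus $h(P)\ge1/F(P)$.

**Stage 3:** Prove (b). Take $K=1$, $\mathbf Q=(P')$ and $\mathbf P=(P)$, with means strictly on opposite sides of $\theta$. By (2) and (A.6), $1/h(P)\le\mathrm{KL}(P',P)$.

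The infimum over $P'$ is at most $R(P)$. In (M1) and (M2), this again follows from continuity. In (M3), mix any member of $\mathcal P_0$ with a fraction $\varepsilon$ of $P$ conditioned on the side of $\theta$ opposite to its mean. That conditional law has finite divergence from $P$, so convexity gives the claim as $\varepsilon\to0$. $\square$

## A.5 Proof of Theorem 3.3

The necessity statements in (a)–(c) follow from Theorem 3.2.

**Stage 1:** Prove (a). Fix $P\notin\mathcal P_0$ and $0<A<F(P)$. We claim that there is $e_0>0$ such that $\mathrm{KL}(Q,P)\le e_0$ implies $F(Q)\ge A$.

In (M1) and (M2), $\mathrm{KL}(Q,P)\to0$ forces the parameters of $Q$ to converge to those of $P$, and $F$ is continuous. In (M3), shrink a maximizer in (1) slightly toward zero. By concavity, this gives a bounded function $\log(1+\lambda(x-\theta))$ whose mean under $P$ exceeds $A$. The claim then follows from Pinsker's inequality.

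Consequently $(A,\max\{1,\sqrt{A/e_0}\})$ is admissible, and $D(P)\ge\min\{A,e_0\}>0$.

Now fix a finite set $\mathcal S$ and $\varepsilon\in(0,1)$. Use these pairs with $A=(1-\varepsilon)F(P)$ in Theorem 3.1. Over $\mathcal S^K$, the quantities $\rho$ and $1/R(P_k)$ are bounded independently of $K$, while $\sum_i1/F(P_i)$ grows linearly in $K$. Thus, uniformly over $\mathcal S^K$,
$$H\le\frac{1+o(1)}{1-\varepsilon}\sum_i\frac1{F(P_i)}.$$
Letting $K\to\infty$ and then $\varepsilon\to0$ proves (3) for $h=1/F$.

**Stage 2:** Reduce the remaining upper bounds to lower bounds on $D$. The function $1/D$ is attained by the WMA Procedure in every model. For $K\ge2$, apply Theorem 3.1 with the pairs $(D(P_i),1)$ and use $D\le R$. For $K=1$, apply Lemma 3.1(a) with $m=1$ and $z=0$.

For $x,y\ge0$, we have $\inf_{0<\alpha<1}\{x/(1-\alpha)+y/\alpha\}=(\sqrt x+\sqrt y)^2$. Hence $D(P)\ge C$ whenever
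$$\alpha F(Q)+(1-\alpha)\mathrm{KL}(Q,P)\ge\alpha(1-\alpha)C\quad\text{for all }Q\in\mathcal P,\ \alpha\in(0,1).\tag{A.7}$$
If $P'$ and $P$ have densities $p'$ and $p$, Jensen's inequality gives
$$\alpha\,\mathrm{KL}(Q,P')+(1-\alpha)\mathrm{KL}(Q,P)\ge J(\alpha):=-\log\int(p')^\alpha p^{1-\alpha}.$$
So (A.7) holds if $J(\alpha)\ge\alpha(1-\alpha)C$ for all $\alpha$ and all $P'\in\mathcal P_0$.

**Stage 3:** Prove (b). Let $\eta_0$ and $\eta_1$ be the natural parameters with means $\theta$ and $\mu$. Then
$$J(\alpha)=\alpha\Lambda(\eta_0)+(1-\alpha)\Lambda(\eta_1)-\Lambda\big(\alpha\eta_0+(1-\alpha)\eta_1\big),$$
with $J'(0)=F(P)$ and $J'(1)=-R(P)$. Put $C=\min\{F(P),R(P)\}$ and $g(\alpha)=J(\alpha)-C\alpha(1-\alpha)$. We have $g(0)=g(1)=0$, $g'(0)\ge0$, $g'(1)\le0$ and
$$g''(\alpha)=2C-(\eta_0-\eta_1)^2\Lambda''\big(\alpha\eta_0+(1-\alpha)\eta_1\big).$$
By unimodality, $\{g''<0\}$ is an interval, possibly empty. So there are $0\le\alpha_1\le\alpha_2\le1$ such that $g$ is convex on $[0,\alpha_1]$ and $[\alpha_2,1]$, and concave on $[\alpha_1,\alpha_2]$.

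On the two outer intervals, $g$ lies above its tangent at $0$ or $1$, and is therefore nonnegative. On the middle interval, it is concave with nonnegative endpoint values. Thus $g\ge0$, which proves $D=\min\{F,R\}$.

**Stage 4:** Prove (c). Rescale so that $P=\mathcal N(\delta,1)$ and $P'=\mathcal N(0,v)$. With $s=\alpha+(1-\alpha)v>\alpha$, a Gaussian integral gives
$$2J(\alpha)=\alpha(1-\alpha)\frac{\delta^2}s+\log s-(1-\alpha)\log\frac{s-\alpha}{1-\alpha}.$$
Define
$$g(s)=\log s-(1-\alpha)\log\frac{s-\alpha}{1-\alpha}-\alpha(1-\alpha)\Big(\log s+\frac1s-1\Big).$$
Then $g(1)=0$ and
$$g'(s)=\frac{\alpha(s-1)}s\Big(\frac1{s-\alpha}-\frac{1-\alpha}s\Big).$$
The last factor is positive, so $g\ge0$. It follows that
$$\frac{2J(\alpha)}{\alpha(1-\alpha)}\ge\frac{1+\delta^2}s+\log s-1\ge\log(1+\delta^2),$$
where the middle expression is smallest at $s=1+\delta^2$. Hence $D=F$.

**Stage 5:** Prove (d). Let $\xi=\pm(X-\theta)$, with the sign chosen so that $\mathbb E_P\xi=\Delta$. Then $|\xi|\le1$. Put
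$$v=\sigma^2+\Delta^2,\qquad s=\frac\Delta{v+\Delta},\qquad C=\frac{\Delta^2}{2(v+\Delta)}.$$
For $\alpha\in(0,1)$, let $\beta=\alpha/(1-\alpha)$ and $\lambda=(1-\alpha)s$.

In the binomial series of $(1+y)^{-\beta}$, the ratio of the absolute values of consecutive coefficients is at most $1+\beta$. Since $(1+\beta)\lambda=s<1$ and $\beta\lambda=\alpha s$,
$$\mathbb E_P(1+\lambda\xi)^{-\beta}\le1-\alpha s\Delta+\frac{\alpha s^2v}{2(1-s)}=1-\alpha C\le e^{-\alpha C}.$$
By (1) and the Donsker–Varadhan inequality, for every $Q$,
$$-\beta F(Q)\le-\beta\,\mathbb E_Q\log(1+\lambda\xi)\le\mathrm{KL}(Q,P)-\alpha C.$$
Multiplying by $1-\alpha$ gives (A.7). As $\Delta\le1$, we obtain $1/D\le1/C\le2\sigma^2/\Delta^2+4/\Delta$.

For the lower bound, we may assume $c=\Delta/\sigma^2<1$, since otherwise the claim is trivial. The law $dP'=\big(1-c(\xi-\Delta)\big)dP$ belongs to $\mathcal P_0$. Using $|\xi-\Delta|\le1$ and $-\log(1-y)\le y+y^2/(2(1-c))$ for $|y|\le c$,
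$$F(P)\le\mathrm{KL}(P,P')\le\frac{c^2\sigma^2}{2(1-c)}=\frac{\Delta^2}{2(\sigma^2-\Delta)}.$$
Theorem 3.2(a) now gives $h(P)\ge2\sigma^2/\Delta^2-2/\Delta$. $\square$

## A.6 Proof of Theorem 3.4

Take $\Lambda(\eta)=e^\eta+e^{-\eta}-2$. The member with parameter $\eta$ is the law of the difference of independent Poisson variables with means $e^\eta$ and $e^{-\eta}$. The divergence from parameter $\eta$ to parameter $\eta'$ is
$$\Lambda(\eta')-\Lambda(\eta)-(\eta'-\eta)\Lambda'(\eta).$$

For $L>0$, let $\theta=\Lambda'(-L)$. Let $P^-$, $Q$ and $P^+$ have parameters $-L-2$, $0$ and $L$. Only $P^-$ has its mean below $\theta$. As $L\to\infty$,
$$\mathrm{KL}(Q,P^-)\sim e^2e^L,\qquad \mathrm{KL}(Q,P^+)\sim e^L,$$
$$R(P^-)\sim(e^2-3)e^L,\qquad F(P^-)\sim(e^2+1)e^L,\qquad F(P^+)=R(P^+)\sim2Le^L.$$

Suppose a procedure satisfies (2) with $K=2$ and $h=\max\{1/F,1/R\}$. On both $(P^-,P^+)$ and $(P^+,P^-)$, its exponent is at least $(e^2-3-o(1))e^L$.

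Its exponent on $(Q,Q)$ is positive, so (A.6) applies with this reference instance. Give $P^-$ to an arm with $w_k\le1/2$ and $P^+$ to the other. Since $\mathrm{KL}(Q,P^-)\ge\mathrm{KL}(Q,P^+)$, the exponent of the resulting instance is at most
$$\tfrac12\mathrm{KL}(Q,P^-)+\tfrac12\mathrm{KL}(Q,P^+)=\Big(\frac{e^2+1}2+o(1)\Big)e^L.$$
The $o(1)$ terms do not depend on the procedure. Because $e^2>7$, the two bounds contradict each other for large $L$. $\square$
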